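# Global Convergence of the Simplicial Relaxation in Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxing hard cluster assignments to the simplex turns modularity maximization into a continuous problem with no temperature parameter. However, the relaxed problem retains poor local optima, and the evidence that gradient ascent avoids them has been empirical. This paper proves that it does avoid them when it is given more clusters than it needs. For almost every assortative degree-corrected block model with degrees growing faster than $\log n$, projected gradient ascent from a random soft assignment reaches the global optimum exactly in $O(\log n)$ iterations. The success probability is arbitrarily close to one when the number of clusters offered is a sufficiently large constant. The communities may differ in size and density, their number is unknown to the algorithm, and the surplus clusters become empty. In the symmetric model the result holds down to the information-theoretic threshold. We also show that the surplus is necessary: given the correct number of clusters, the algorithm fails on an open set of models.

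**Keywords:** Community Detection, Modularity, Simplicial Relaxation, Stochastic Block Model, Over-parameterization.

## 1. Introduction

Dividing a network into densely connected groups is a basic task of unsupervised learning, and the most common way to do it is to maximize modularity (Newman and Girvan, 2004). The maximizer is statistically consistent for a broad class of block models (Bickel and Chen, 2009; Zhao et al., 2012), but it is NP-hard to compute in general (Brandes et al., 2008). In practice one runs a local method from an uninformative start. The consistency theorems do not apply to what such a method returns.

Mørup and Hansen (n.d.) proposed to let the assignment of each vertex range over a simplex and to follow the gradient. They argued that this *simplicial relaxation* (SR) has hard local optima, so that no annealing is needed. In experiments they found partitions as good as those from tuned cooling schedules. They also remarked that the null model in the objective selects the number of clusters. A correspondence between local optima, however, does not tell us which optimum is reached. In an assortative block model every way of merging the true communities into two or more groups is an attractor (Lemma 14 below).

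Here we determine which attractor is reached. The main contributions are:

**i** We prove that projected gradient ascent on the relaxation, started at random near the center of the simplex with sufficiently many clusters, ends exactly at the planted partition. This partition is the global maximizer of modularity. The theorem holds under deterministic conditions on the graph. It covers almost every assortative degree-corrected block model, and the symmetric block model down to its exact recovery threshold. The total cost is $O(Km\log n)$ for $K$ clusters and $m$ edges, apart from the $n$ simplex projections in each iteration.

**ii** We prove that the surplus clusters are essential. For every fixed $K$, including $K=3$, there is an open set of three-community models on which the algorithm merges two communities.

The mechanism is nonlinear. For a generic model, the iterate leaves the center of the simplex along a *single* eigenvector, and rounding it at that stage would give two groups. All further communities are separated by the projection onto the simplex.

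## 2. Approaches to modularity maximization

Consider a graph with $n$ vertices, none of them isolated, $m$ edges, adjacency matrix $A$ and degree vector $d$. The modularity matrix is $B=A-dd^\top/2m$. The relaxed problem is

$$
P_{\rm SR}:\quad \arg\max_S\ \operatorname{trace}[SBS^\top]\qquad \text{s.t.}\quad s_{i,j}\ge0,\quad \sum_{i=1}^K s_{i,j}=1 .
$$

Hard assignments are its binary points. We call the $K$ rows of $S$ *slots* and the $q$ true communities *blocks*.

The statistical limits of recovering the blocks are well understood. The threshold for exact recovery is known (Abbe et al., 2016; Abbe and Sandon, 2015a), and a purpose-built algorithm attains it without knowing the parameters (Abbe and Sandon, 2015b). Semidefinite relaxations handle degree heterogeneity (Chen et al., 2018) and an unknown number of blocks (Yan et al., 2018). Our question is whether plain local ascent on the modularity objective succeeds.

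Much less is known about that. The projected power method attains the threshold in the symmetric model, but it needs the number of blocks and an informative initialization (Wang et al., 2021). Louvain-type moves from a random start have been analyzed for two blocks and polynomially large degrees (Cohen-Addad et al., 2020). A low-rank nonconvex formulation has a benign landscape for two blocks (Bandeira et al., 2016). On the negative side, modularity has an overlap gap in the block model (Bhamidi et al., 2026).

We borrow several ideas. A small random initialization acts as a power method in matrix factorization (Stöger and Soltanolkotabi, 2021; Li et al., 2021). Surplus components help in learning mixtures (Dasgupta and Schulman, 2007), and they can be studied through a many-particle limit (Chizat and Bach, 2018). Our comparison inequalities are in the spirit of the theory of competitive systems (Hirsch, 1982).

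In summary, earlier guarantees for local optimization treat special models or require a warm start. We know of none for general block models with an unknown number of blocks and an uninformative start.

## 3. Soft ascent on the simplex

We use the Euclidean projection $\Pi$ onto the simplex and scale the step of each vertex by its degree. Mørup and Hansen instead clip, rescale and use a line search. Our proofs do not rely on their equivalence theorems.

**Definition 1** *Fix $K\ge2$, a step size $h>0$ and any $\gamma>0$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^K$.* SR-ascent *is the following iteration on the columns of $S$:*

$$
s_j(0)=\Pi\big(K^{-1}\mathbf 1+n^{-\gamma}d_j^{-1/2}\xi_j\big),\qquad
s_j(t+1)=\Pi\Big(s_j(t)+\frac h{d_j}\,(S(t)B)_j\Big).
$$

Each vertex thus moves by $h$ times the difference between the mean assignment of its neighbors and the degree-weighted mean assignment of the whole graph.

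Put $p_j=d_j/2m$ and give $\mathbb R^n$ the inner product $\sum_jp_jf_jg_j$. The squared norm of a $K\times n$ matrix is the sum of the squared norms of its rows. The operator $M=\operatorname{diag}(d)^{-1}B$ is self-adjoint, and $M\mathbf 1=0$. One iteration applies $\mathrm{Id}+hM$ to every row and then projects every column. The projection is nonexpansive.

Now take a sequence of graphs, each partitioned into blocks $V_1,\dots,V_q$, with $q\ge2$ fixed. Let $Q$ be the orthogonal projection onto the vectors that are constant on blocks. On such vectors $QMQ$ acts as the $q\times q$ matrix $L^n$ given by

$$
L^n_{ab}=\frac{\mathbf 1_{V_a}^\top A\mathbf 1_{V_b}}{\sum_{j\in V_a}d_j}-\pi^n_b,\qquad \pi_a^n=\sum_{j\in V_a}p_j .
$$

**Definition 2** *The sequence is* assortative with limit $(\pi,L)$ *if $\pi^n\to\pi>0$, $L^n\to L$ with $L_{ab}<0$ for all $a\ne b$, and $\eta_n:=\|M-QMQ\|\to0$.*

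The sign condition says that distinct blocks are joined by fewer edges than the null model predicts. It is the condition under which Zhao et al. (2012) prove consistency of the global maximizer.

Give $\mathbb R^q$ the inner product weighted by $\pi$. Then $L$ is self-adjoint and

$$\langle z,Lz\rangle=\tfrac12\sum_{a\ne b}\pi_a|L_{ab}|(z_a-z_b)^2.$$

Let $\lambda>0$ be its largest eigenvalue and $\mathcal E$ the corresponding eigenspace. For a nonempty proper subset $I\subset[q]$, the principal submatrix $L_I$ is positive definite. By Perron–Frobenius its *smallest* eigenvalue $\lambda_I$ is simple and has a positive eigenvector $u_I$. We identify $\mathbb R^I$ with the vectors vanishing outside $I$, and write $P_I$ for the coordinate projection.

**Definition 3** *The limit is* generic *if $\mathcal E$ is spanned by one unit vector $v$ and, for every nonempty proper $I$, the first $\min(|I|,3)$ of the vectors $P_Iv,\ u_I,\ P_I\mathbf 1$ are linearly independent. The sequence is* balanced *if $L=\lambda(\mathrm{Id}-\mathbf 1\pi^\top)$ and $\eta_n^2+\|L^n-L\|\le C_0/\log n$ for a constant $C_0$.*

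Section 4 shows that almost every limit is generic and that the symmetric block model is balanced. A *planted assignment* is a hard assignment that gives each block its own slot and leaves the other slots empty.

**Definition 4** *The sequence is* stable *if there is $\beta>0$ such that, for all large $n$, all $a\ne b$ and all $j\in V_a$,*

$$(M\mathbf 1_{V_a})_j\ge\beta+\max\{0,(M\mathbf 1_{V_b})_j\}.$$

With $\beta=0$, this is exactly the condition for a planted assignment to be a fixed point. Up to the margin it is therefore necessary for exact recovery.

**Theorem 5** *Consider an assortative sequence that is balanced or has a generic limit. For every $h>0$ outside a countable set depending only on $L$, and all $\gamma,\delta>0$, there is $K_0$ with the following property. For each $K\ge K_0$ there is $C$ such that, with probability at least $1-\delta-o(1)$, some planted assignment $S^*$ satisfies*

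$$\|S(t)-S^*\|\le C(\eta_n+1/n)\qquad\text{for all }t\ge C\log n .$$

*If the sequence is also stable, then on this event $S(t)=S^*$ for all $t\ge C\log n$. In that case, for large $n$, the planted partition is the unique maximizer of modularity over partitions with any number of parts.*

The constant $K_0$ depends only on $\pi,L,h,\gamma,\delta$ and $C_0$. The proof occupies the rest of this section. Its core is a finite-dimensional system, which we study first.

### 3.1 The block dynamics

Put $G=\mathrm{Id}+hL$ and $\Lambda=1+h\lambda=\|G\|$. The matrix $G$ is positive definite, with $G\mathbf 1=\mathbf 1$, $G_{aa}>1$ and $G_{ab}<0$ for $a\ne b$.

If $S$ is constant on blocks, describe slot $i$ by the vector $y_i\in\mathbb R^q$ of its block values multiplied by $K$. Replacing $M$ by $L$ in the iteration gives

$$
y_i(t+1)=\big(Gy_i(t)-\theta(t)\big)_+ , \tag{1}
$$

where the *threshold* $\theta(t)\in\mathbb R^q$ is determined by $K^{-1}\sum_iy_i(t+1)=\mathbf 1$.

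**Definition 6** *Given* seeds *$\zeta_1,\dots,\zeta_K\in\mathcal E$ with sum zero, the* block dynamics *is the solution of (1), for $t\in\mathbb Z$, that equals $\mathbf 1+\Lambda^t\zeta_i$ for all sufficiently negative $t$. A slot is* shared *if it has at least two positive coordinates. It is* exclusive to $a$ *if its support is $\{a\}$.*

We also need to follow one slot under prescribed thresholds. Call a sequence $\theta$ *$c$-bounded* if $0\le\theta_a(t)\le c\Lambda^{2t}$ for all $a$ and $t$. For such $\theta$ and $\zeta\in\mathcal E$, the vector

$$\mathbf 1+\Lambda^t\zeta-\sum_{s<t}G^{t-1-s}\theta(s)$$

is positive and satisfies (1) for all sufficiently negative $t$. Its continuation under (1) is the *orbit* $y(t;\zeta,\theta)$. An orbit with $\theta=0$ is called *free*. Since the positive part is nonexpansive,

$$
\|y(t;\zeta,\theta)-y(t;\zeta',\theta')\|\le\Lambda^t\|\zeta-\zeta'\|+\sum_{s<t}\Lambda^{t-1-s}\|\theta(s)-\theta'(s)\|. \tag{2}
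$$

Orbits also obey the scaling rule

$$
y(t-s;\Lambda^s\zeta,\theta)=y(t;\zeta,\theta(\cdot-s)), \tag{3}
$$

in which $\theta(\cdot-s)$ is $c\Lambda^{-2s}$-bounded. A slot with a large seed therefore begins by following a free orbit closely.

**Lemma 7**

(a) *The thresholds of the block dynamics are $c$-bounded, with $c=\Lambda^2(4K\min_a\pi_a)^{-1}\sum_i\|\zeta_i\|^2$.*

(b) *The support of an orbit never grows.*

(c) *There is $\chi\in(0,1)$ such that, whenever an orbit is shared at time $t+1$, we have $y_a(t+1)\le\chi G_{aa}y_a(t)$ for all $a$.*

(d) *In the block dynamics, suppose that slot $i$ is exclusive to $a$ at time $t$ and that $y_{ia}(t)>y_{i'a}(t)$. Then $y_{i'a}$ is eventually zero.*

(e) *Let $I$ be nonempty and proper, and let $z\in\mathbb R^I$. Then*

$$\langle u_I,(G_Iz)_+\rangle\ge(1+h\lambda_I)\langle u_I,z_+\rangle .$$

*If $G_I^tz\ge0$ for all $t\ge0$, then $z$ is a multiple of $u_I$.*

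**Proof** (a) The state $y_i\equiv\mathbf 1$ is fixed and the update is $\Lambda$-Lipschitz. Hence the numbers $w_i=(Gy_i(t))_a$ have mean $1$ and variance $V\le\Lambda^{2t+2}(K\pi_a)^{-1}\sum_i\|\zeta_i\|^2$. Write $\tau=\theta_a(t)$. The mean of $(w_i-\tau)_+$ is $1$, which forces $\tau\ge0$. From $2x_+=x+|x|$ we get

$$2\le1-\tau+\sqrt{V+(1-\tau)^2},$$

that is, $\tau\le V/4$.

(b) If $y_a=0$, then $(Gy)_a\le0\le\theta_a$.

(c) Suppose that coordinates $a$ and $b\ne a$ are positive at time $t+1$. Then $G_{bb}y_b(t)>|G_{ba}|y_a(t)$. Consequently $y_a(t+1)\le(G_{aa}-G_{ab}G_{ba}/G_{bb})y_a(t)$.

(d) As long as $y_{i'a}$ stays positive, each step multiplies $y_{ia}-y_{i'a}$ by at least $G_{aa}>1$. This difference cannot exceed $K$.

(e) Let $F=\{a:z_a>0\}$. On $F$ we have $G_Iz\ge G_Iz_+$, and outside $F$ we have $G_Iz_+\le0$. Thus $(G_Iz)_+\ge G_Iz_+$, and pairing with $u_I$ gives the inequality. If all $G_I^tz$ are nonnegative, pairing with $u_I$ shows that their norms are $O((1+h\lambda_I)^t)$. A component along any other eigenvector would grow faster. ■

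Part (c) says that sharing slows the growth of a slot. The difficulty is to show that a better placed competitor exists. We begin by excluding algebraic coincidences.

A *chain matrix ending in $I$* is a product $H=P_{I_s}G\cdots P_{I_1}G$ with $I_1\supseteq\dots\supseteq I_s=I$. These are the linear parts of the possible histories of a slot. They do not depend on the thresholds, and there are only countably many of them.

**Lemma 8** *In the generic and balanced cases, the following hold for all $h$ outside a countable set.*

(a) *In the generic case, for every chain matrix $H$ ending in a nonempty proper set $I$, the first $\min(|I|,3)$ of $Hv,\ u_I,\ H\mathbf 1$ are linearly independent.*

(b) *For every $K$ and almost all seeds, the block dynamics has no tie $y_{ia}(t)=y_{i'a}(t)>0$ with $i\ne i'$.*

**Proof** (a) For a fixed chain, the Gram determinant is a polynomial in $h$. At $h=0$ we have $H=P_I$, so the determinant is nonzero by Definition 3.

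(b) Fix $K$, a starting time in the linear regime, and the supports of all slots from then until time $t$. Given these data, each step is $G$ followed by orthogonal projection onto the affine hull of a fixed face. Hence $y_{ia}(t)-y_{i'a}(t)$ is an affine function of the starting state.

Choose $z\in\mathcal E$ with $z_a\ne0$, which is possible in both cases. Differentiate the affine function in the direction that adds $z$ to slot $i$ and subtracts it from slot $i'$. The derivative is a polynomial in $h$. The projections preserve the difference of two surviving coordinates in the same block, so its constant term is $2z_a\ne0$. Except for finitely many $h$, the tie therefore confines the seeds to a hyperplane. There are countably many choices of the data. ■

From now on $h$ is such a step size.

### 3.2 Separation of the blocks

Fix $c_0\in(0,1]$. We consider *Gaussian seeds*

$$\zeta_i=\Xi(g_i-\bar g).$$

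Here $g_1,\dots,g_K$ are independent standard Gaussian vectors of dimension $\dim\mathcal E$ with mean $\bar g$, and $\Xi$ is a linear map onto $\mathcal E$ with singular values in $[c_0,\Lambda]$.

Call block $a$ *exposed* if some free orbit becomes exclusive to $a$. Exclusivity is robust in the following sense. If an orbit has nonempty support $I$ at times $t$ and $t+1$, then $(Gy(t))_b<0$ for every $b\notin I$. By (2), all orbits with sufficiently close seeds and thresholds then have support exactly $I$ at time $t+1$.

**Lemma 9** *With probability tending to one as $K\to\infty$, uniformly in $\Xi$, each exposed block eventually belongs to no shared slot.*

**Proof** Let $a$ be exposed through the seed $\zeta^\circ$. By (3) we may assume $\|\zeta^\circ\|\le c_0$. For large $t$ its free orbit is $\alpha G_{aa}^t e_a$, with $\alpha>0$.

Choose the integer $t_K$ with $1\le\Lambda^{t_K}\sqrt{\log K}<\Lambda$. A unit ball centered within $\sqrt{\log K}$ of the origin has Gaussian measure at least $K^{-1/2-o(1)}$. Hence, with probability tending to one, some slot $i$ satisfies

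$$\|\Lambda^{t_K}\zeta_i-\zeta^\circ\|=O((\log K)^{-1/2}).$$

With probability tending to one, also, all $\Lambda^{t_K}\zeta_{i'}$ are bounded by a constant, and $\theta(t_K+\cdot)$ is $O(1/\log K)$-bounded by Lemma 7(a). By (2), all coordinates of all slots at time $t_K$ are then at most a constant $C$.

Fix a large $T$ with $C\chi^T<\alpha/2$. A slot that is shared at time $t_K+T$ was shared at all earlier times. By Lemma 7(c), its coordinate $a$ is less than $\frac\alpha2G_{aa}^T$. By (2), (3) and robustness, for large $K$ slot $i$ is exclusive to $a$ at that time, and its coordinate $a$ exceeds $\frac\alpha2G_{aa}^T$. Lemma 7(d) completes the proof. ■

In the generic case the seeds lie on a line, and most blocks need not be exposed. The next two lemmas deal with these blocks. We write seeds as $xv$ with $x\in\mathbb R$.

**Lemma 10** *Let the limit be generic. For all but countably many $x$, the free orbit of $xv$ becomes exclusive. Moreover, for every $c$ there is $x_0$ such that, if $|x|\ge x_0$ and $\theta$ is $c$-bounded, the support of $y(0;xv,\theta)$ contains at most one unexposed block.*

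**Proof** Let $x\ne0$, and let $I$ be the eventual support of the free orbit. The set $I$ is nonempty because $\langle\mathbf 1,y(t)\rangle$ is nondecreasing along a free orbit. It is proper because $v$ has entries of both signs.

By Lemma 7(e), the orbit is eventually a multiple of $u_I$. Taking a time $t_0$ in the linear regime, we obtain

$$H\mathbf 1+x\Lambda^{t_0}Hv\in\mathbb R u_I$$

for a chain matrix $H$ ending in $I$. Lemma 8(a) rules out $|I|\ge3$. For $|I|=2$ it allows at most one $x$ for each pair $(H,t_0)$. This proves the first claim.

By robustness, all orbits with seed near $xv$ and sufficiently small threshold bound have support $I$ at some common time. They include free orbits that later become exclusive, so $I$ contains an exposed block. Since $|I|\le2$, it contains at most one unexposed block.

Cover $\{1\le|x|\le\Lambda\}$ by finitely many such neighborhoods. This gives $t_1$ and $c_1>0$ such that every orbit with $1\le|x|\le\Lambda$ and $c_1$-bounded thresholds has at most one unexposed block in its support at time $t_1$. The second claim now follows from (3) and Lemma 7(b). ■

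The following lemma is the main step. If a slot remained shared forever, a positive fraction of the other slots would outgrow it without bound, which conservation of mass forbids.

**Lemma 11** *Let the limit be generic. Along a sequence $K\to\infty$, let the seeds $x_i^Kv$ sum to zero and have bounded mean square. Suppose that the empirical distributions of the $x_i^K$ converge weakly to a measure $\nu$ with support $\mathbb R$. Then, for every $x_0$ and all large $K$, no slot with $|x_i^K|\le x_0$ is shared forever.*

**Proof** Suppose that such a slot exists for infinitely many $K$. By Lemma 7(a) and a diagonal argument, we can pass to a subsequence along which:

- its seed converges to $x^*v$;
- the thresholds converge pointwise to a $c$-bounded sequence $\theta$;
- its support at each time $t$ is eventually a fixed set $I(t)$.

The sets $I(t)$ decrease, so they equal some $I$ with $|I|\ge2$ for all $t\ge t_1$. Write $y(t;x)=y(t;xv,\theta)$ and $y^*(t)=y(t;x^*)$. By (2), $y^*(t)$ is supported in $I$ and

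$$
y^*(t+1)=G_Iy^*(t)-P_I\theta(t)\ge0\qquad(t\ge t_1). \tag{4}
$$

For finite $K$ the slots average to $\mathbf 1$, so $\theta_a(t)$ is the mean of $(\theta_a(t)-(Gy_i(t))_a)_+$. The convergence of orbits given by (2) is locally uniform in $x$. Therefore

$$
\int y_a(t;x)\,d\nu(x)\le1,\qquad \theta_a(t)\ge\int\big(-(Gy(t;x))_a\big)_+\,d\nu(x). \tag{5}
$$

By Fatou's lemma, the first inequality has the following consequence.

$(*)$ There is no open interval of values $x$ on which $\|y(t;x)\|\to\infty$.

*Step 1: at every time $t$ there are exclusive orbits of arbitrarily large size.* By Lemma 10, the free orbit of some $x'v$ becomes exclusive to a block $b$. By (3) and robustness, there are $t_2$ and $\alpha>0$ such that, for all large $s$, the vector $y(t_2-s;\Lambda^sx')$ is exclusive to $b$ with coordinate at least $\alpha$. Iterating (1) gives

$$
y_b(t;\Lambda^sx')\ge G_{bb}^{\,t-t_2+s}\Big(\alpha-\sum_{r=t_2-s}^{t-1}G_{bb}^{-(r+1-t_2+s)}\theta_b(r)\Big).
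$$

Since $\sum_{r<t}\theta_b(r)<\infty$, the sum tends to zero as $s\to\infty$ by dominated convergence. The right side therefore tends to infinity.

*Step 2: $I$ is proper.* If $I=[q]$, pairing (4) with $\mathbf 1$ shows that $\sum_t\langle\mathbf 1,\theta(t)\rangle<\infty$. By Step 1 and robustness, there is an interval of $x$ whose orbits are, at some time, exclusive to $b$ with coordinate larger than $\sum_t\theta_b(t)$. These orbits tend to infinity, contradicting $(*)$.

*Step 3: $y^*(t)$ is strictly positive on $I$ for $t\ge t_1$.* By Step 1, some $x$ has $(Gy(t;x))_a<0$ for all $a\ne b$. By continuity and (5), $\theta_a(t)>0$ for all $a\ne b$. As $|I|\ge2$, equation (4) excludes $y^*(t)=0$. If now $y_a^*(t)=0$ for some $a\in I$, then $(G_Iy^*(t))_a<0$, again contradicting (4).

*Step 4: nearby orbits escape.* By Step 3 and robustness, $y(t_1+1;x)$ has support $I$ for all $x$ near $x^*$. On bounded intervals, the orbit up to any fixed time is continuous and piecewise affine in $x$, with finitely many pieces. So for $x$ slightly larger than $x^*$, all supports up to time $t_1+1$ are independent of $x$, and

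$$y(t_1+1;x)-y^*(t_1+1)=(x-x^*)\Lambda^{t_0}Hv$$

for some $t_0$ and some chain matrix $H$ ending in $I$.

By Lemma 8(a), $Hv$ is not a multiple of $u_I$. By Lemma 7(e) applied to $-Hv$, some $G_I^sHv$ has a positive coordinate. By Step 3, for $x$ in a small interval $(x^*,x^*+\epsilon)$ the support remains $I$ during these $s$ further steps. For such $x$, the difference $z(t)=y(t;x)-y^*(t)$ has a positive coordinate at time $t_1+1+s$.

From then on both orbits are supported in $I$, and (1) and (4) give $z(t+1)\ge G_Iz(t)$. By Lemma 7(e), $\langle u_I,z(t)_+\rangle$ grows by a factor of at least $1+h\lambda_I>1$ in each step. Since $y^*\ge0$, the orbit $y(t;x)$ tends to infinity in norm throughout the interval. This contradicts $(*)$. ■

**Theorem 12** *In the generic and balanced cases, the block dynamics with Gaussian seeds reaches a planted assignment in finite time, with probability tending to one as $K\to\infty$, uniformly in $\Xi$.*

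**Proof** We first show that eventually no slot is shared.

In the balanced case, $e_a/\pi_a-\mathbf 1$ lies in $\mathcal E$, and its free orbit equals $e_a/\pi_a$ at time $0$. Every block is therefore exposed, and Lemma 9 applies.

In the generic case $\Xi$ is a scalar. By compactness it suffices to treat sequences $K\to\infty$ along which it converges. Realize the $g_i$ as one infinite independent sequence. Almost surely the hypotheses of Lemma 11 hold and, for large $K$, the thresholds are $c$-bounded with a deterministic $c$. Take $x_0$ from Lemma 10. On the event of Lemma 9, a slot that is shared forever contains two unexposed blocks at all times. Lemma 10 gives $|x_i|<x_0$, which Lemma 11 excludes.

Once no slot is shared, each block occupies its own set of exclusive slots. Almost surely their sizes are distinct, by Lemma 8(b). By Lemma 7(d), only the largest survives. ■

### 3.3 From the blocks to the graph

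In this subsection $K$ is fixed and $n\to\infty$. Put $E=M-QMQ$, and regard vectors in $\mathbb R^q$ as block-constant vectors in $\mathbb R^n$. The next two lemmas hold for every $h>0$.

**Lemma 13** *Consider an assortative sequence that is balanced or for which $\lambda$ is simple. There are times $t_n=O(\log n)$ and a constant $c_0$, independent of $K$, with the following property. Every subsequence has a further subsequence and a map $\Xi$ such that, under a suitable coupling and for each fixed $T$,*

$$\|KS(t_n+T)-(y_i(T))_{i\le K}\|\to0$$

*in probability. Here $y_i$ is the block dynamics with Gaussian seeds $\Xi(g_i-\bar g)$.*

**Proof** *Eigenvectors.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M$, with orthonormal eigenvectors $\phi_l$. By Weyl's inequality, $\mu_1,\dots,\mu_{q-1}$ converge to the positive eigenvalues of $L$, and $|\mu_l|\le\eta_n$ for $l\ge q$.

For $l<q$, the eigenvalue equation and $QEQ=0$ give

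$$\|\phi_l-Q\phi_l\|\le\eta_n/\mu_l,\qquad \|(QMQ-\mu_l)Q\phi_l\|\le\eta_n^2/\mu_l .$$

Along a subsequence, these $\phi_l$ thus approach orthonormal eigenvectors $v_l$ of $L$. In the balanced case we also get $|\mu_l-\lambda|=O(1/\log n)$.

The operator $E$ has norm at most $4$ on $\ell^\infty$. By Riesz–Thorin interpolation its norm on $\ell^4(p)$ is at most $2\sqrt{\eta_n}$. In the identity $\mu_l\phi_l=QMQ\phi_l+E\phi_l$, the first term on the right is uniformly bounded. Hence $\|\phi_l\|_{\ell^4(p)}=O(1)$ for $l<q$.

*The linear trajectory.* Put $\sigma=Kn^{-\gamma}/\sqrt{2m}$ and $\Lambda_n=1+h\mu_1$. For large $n$, $\Lambda_n=\|\mathrm{Id}+hM\|$. Let $t_n$ be the first time with $\sigma\Lambda_n^{t_n}\ge1$. Then $t_n\to\infty$, and $t_n\le(\gamma+1+o(1))\log n/\log\Lambda$.

If the nonnegativity constraints are ignored, row $i$ of $KS(t)$ is

$$
X_i(t)=\mathbf 1+\sigma\sum_l(1+h\mu_l)^t(g_{il}-\bar g_l)\phi_l ,
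$$

where the $g_{il}$ are independent standard Gaussians. We couple different $n$ by using the same $g_{il}$ for $l<q$. Let $\Gamma$ be their largest absolute value.

For $t\le t_n$, the terms with $l\ge q$ contribute to each entry a centered Gaussian with variance at most

$$\sigma^2(1+h\eta_n)^{2t}/p_j\le n^{-2\gamma+o(1)}.$$

With probability tending to one, these contributions are $o(1)$ simultaneously for all entries and times. Work on this event.

Let $U(t)$ be the contribution of the terms with $l<q$. Column $j$ of $X(t)$ is feasible unless $|U_j(t)|>1/2$. In all cases its distance to the scaled simplex is at most $C|U_j(t)|^2$. The $\ell^4$ bound therefore shows that $X(t)$ is within $C\Gamma^2(\sigma\Lambda_n^t)^2$ of the feasible set. Since the iteration is $\Lambda_n$-Lipschitz,

$$
\|KS(t)-X(t)\|\le C\Gamma^2\sum_{r\le t}\Lambda_n^{t-r}(\sigma\Lambda_n^r)^2\le C'\Gamma^2(\sigma\Lambda_n^t)^2. \tag{6}
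$$

*The limit.* Pass to a subsequence along which $\sigma(1+h\mu_l)^{t_n}\to c_l$ for each $l<q$. If $\lambda$ is simple, then $c_1\in[1,\Lambda]$ and the other $c_l$ vanish. In the balanced case all $c_l$ lie in $[c_0,\Lambda]$, with $c_0>0$ independent of $K$. Set

$$\zeta_i=\sum_{l<q}c_l(g_{il}-\bar g_l)v_l.$$

For fixed $s$, large in terms of $\Gamma$, we have $y_i(-s)=\mathbf 1+\Lambda^{-s}\zeta_i$. By (6), $KS(t_n-s)$ is within $C\Gamma^2\Lambda^{-2s}+o(1)$ of this state. On feasible block-constant states, one step of the algorithm differs from one step of (1) by $o(1)$. After $s+T$ further steps the error is therefore at most $C\Gamma^2\Lambda^{T-s}+o(1)$. Let $n\to\infty$ and then $s\to\infty$. ■

**Lemma 14** *Consider an assortative sequence, and let $Z$ be a block-constant hard assignment using at least two slots. There are $r_0,C>0$ such that, for large $n$, $\|S(t_0)-Z\|\le r_0$ implies*

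$$\|S(t)-Z\|\le C(\eta_n+1/n)\qquad\text{for all }t\ge t_0+C\log n.$$

*The radius $r_0$ can be chosen locally uniformly in $(\pi,L)$. If $Z$ is planted and the sequence is stable, then $S(t)=Z$ for these $t$.*

**Proof** Let $s$ lie in the simplex, and suppose that $g_i\ge g_{i'}+\beta'$ for all $i'\ne i$. We claim that

$$
1-\Pi(s+hg)_i\le(1-s_i-h\beta'/2)_+ . \tag{7}
$$

Write the projection as $(s+hg-\tau\mathbf 1)_+$. If $hg_i-\tau\ge h\beta'/2$, coordinate $i$ gains at least that much. Otherwise each of the other coordinates either vanishes or loses more than $h\beta'/2$. Both cases give (7). The right side of (7) is at most $(1-\epsilon)(1-s_i)$, where $\epsilon=\min(1,h\beta'/2)$.

Let $e_j(t)$ be the mass of vertex $j$ outside its slot in $Z$. Then $\|e\|\le\|S-Z\|\le\sqrt2\|e\|$. With operators acting on rows, write

$$MS=QMQZ+QMQ(S-Z)+ES .$$

If a slot of $Z$ holds the set of blocks $I\ne[q]$, then $(LP_I\mathbf 1)_a$ is positive for $a\in I$ and nonpositive otherwise. So the first term favors each vertex's own slot by a constant margin. The second term is uniformly $O(\|e\|)$. While $\|e\|$ is below a small constant, (7) and nonexpansiveness give

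$$\|e(t+1)\|\le(1-\epsilon)\|e(t)\|+h\eta_n .$$

This proves the first assertion.

In the stable case use instead $MS=MZ+QMQ(S-Z)+E(S-Z)$. Now the first term has margin $\beta$. Once $\|e\|=o(1)$, we get, for a constant $\epsilon'>0$,

$$\|e(t+1)\|\le(1-\epsilon'+\sqrt2h\eta_n)\|e(t)\| .$$

After $O(\log n)$ steps, $\|e\|\le n^{-3}$. Since $p_j\ge n^{-2}$, every $e_j$ is then at most $n^{-2}$. The full vector $(MS)_j$ now has margin $\beta/2$ at every vertex. By (7), the next iterate and all later ones equal $Z$. ■

**Proof of Theorem 5** Take $c_0$ from Lemma 13. Choose $K_0$ so that the failure probability in Theorem 12 is at most $\delta$ for all $K\ge K_0$ and all $\Xi$.

Along any subsequence supplied by Lemma 13, the probability that the block dynamics is planted by time $T$ tends to at least $1-\delta$ as $T\to\infty$. On that event, with probability $1-o(1)$, the iterate $S(t_n+T)$ lies within $r_0$ of a planted assignment. Lemma 14 then gives both convergence statements. Since every subsequence has such a further subsequence, they hold for the whole sequence.

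It remains to prove global optimality. Let $S$ be a hard assignment with any number of slots and with $\langle S,MS\rangle\ge\langle S^*,MS^*\rangle$. Let $\bar s_a$ be the degree-weighted mean of its columns in $V_a$. Then

$$
\sum_a\pi^n_aL^n_{aa}\le\sum_{a,b}\pi^n_aL^n_{ab}\,\bar s_a^\top\bar s_b+\eta_n .
$$

The signs of the entries of $L^n$ force $1-|\bar s_a|^2=O(\eta_n)$ and $\bar s_a^\top\bar s_b=O(\eta_n)$ for $a\ne b$. After relabeling the slots, $S$ therefore differs from $S^*$ on a set of $p$-measure $\epsilon=O(\eta_n)$.

For $\Delta=S-S^*$ we have $\|\Delta\|^2=2\epsilon$ and $\|Q\Delta\|=O(\epsilon)$. Stability gives

$$
0\le2\langle\Delta,MS^*\rangle+\langle\Delta,M\Delta\rangle\le-2\beta\epsilon+C\epsilon^2+2\eta_n\epsilon .
$$

For large $n$ this forces $\epsilon=0$. ■

## 4. Simplex Clustering of Block Models

In the degree-corrected block model (Karrer and Newman, 2011), vertices $j\in V_a$ and $j'\in V_b$ are joined independently with probability $(D_n/n)w_jw_{j'}W_{ab}$. The matrix $W$ is fixed, symmetric and has positive entries. The weights $w_j$ lie between two positive constants, and $n^{-1}\sum_{j\in V_a}w_j\to\rho_a>0$. We normalize so that $\sum_a\rho_a=1$. The corresponding limit is

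$$
\pi_a=\frac{\rho_a(W\rho)_a}{\rho^\top W\rho},\qquad L_{ab}=\frac{W_{ab}\rho_b}{(W\rho)_a}-\pi_b .
$$

The model is *assortative* if $L_{ab}<0$ for all $a\ne b$. The *planted partition model* is the case $W=\mathbf 1\mathbf 1^\top+r\,\mathrm{Id}$ with $r>0$. It is assortative for large $r$.

**Theorem 15** *Every assortative planted partition model with pairwise distinct $\rho_a$ has a generic limit. Among all assortative limits, the nongeneric ones have Lebesgue measure zero.*

**Proof** The numbers $\kappa_a=1/(1+r\rho_a)$ are distinct, and

$$(Lz)_a=(1-\kappa_a)z_a+\kappa_a\,\rho^\top z-\pi^\top z .$$

The equation $\sum_a\rho_a\kappa_a/(\kappa_a-\omega)=1$ has a root in each of the $q-1$ gaps between the $\kappa_a$. Each root gives an eigenvector with entries $\kappa_a/(\kappa_a-\omega)$ and eigenvalue $1-\omega$. Hence the spectrum is simple, and $v$ corresponds to the root $\omega$ in the lowest gap. The entries of $v$ are distinct and nonzero. The entry at the smallest $\kappa_a$ is negative. The others are positive and decrease as $\kappa_a$ increases.

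For proper $I$, the row sums of $L_I$ are

$$R_a=1-\kappa_a\Big(1-\sum_{b\in I}\rho_b\Big)-\sum_{b\in I}\pi_b .$$

They strictly decrease in $\kappa_a$, so $u=u_I$ is nonconstant when $|I|\ge2$.

For $I=\{a,b\}$ the eigenvalue equation reads $(\lambda_I-R_a)u_a=|L_{ab}|(u_a-u_b)$, and symmetrically for $b$. Thus $u$ is larger where $R$ is smaller, that is, where $\kappa$ is larger. It is therefore not proportional to $P_Iv$.

For $|I|\ge3$, a linear dependence would give $u_a=\alpha+\alpha'/(\kappa_a-\omega)$ on $I$, with $\alpha'\ne0$. By the eigenvalue equation, $(1-\lambda_I-\kappa_a)u_a$ is an affine function of $\kappa_a$. So $\alpha'(\lambda-\lambda_I)/(\kappa_a-\omega)$ agrees with an affine function at three points. This is impossible because $\lambda_I<\lambda$. The first assertion follows.

For the second, parameterize limits by $\pi$ and the positive numbers $-\pi_aL_{ab}$, $a<b$. This parameter set is open and convex. Real symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two (von Neumann and Wigner, 1929). The parameters with simple spectrum therefore form a connected open set of full measure. On it, the Gram determinants in Definition 3, taken with unit eigenvectors, are real analytic. By the first assertion none vanishes identically, so their zero sets are null. ■

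**Theorem 16** *All conclusions of Theorem 5, including exact recovery, hold in each of the following cases. The probability is now over both the graph and the initialization.*

(a) *The degree-corrected model is assortative, its limit is generic, and $D_n/\log n\to\infty$.*

(b) *There are $q$ equal blocks, with edge probabilities $\alpha_1\log n/n$ within blocks and $\alpha_2\log n/n$ between them, where $\alpha_1>\alpha_2>0$ and $(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2>q$.*

When $(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2<q$, no method achieves exact recovery (Abbe and Sandon, 2015a). Case (b) is thus optimal.

**Proof** We verify the deterministic hypotheses on an event of probability tending to one.

In case (a), Chernoff's bound shows that every vertex has $1+o(1)$ times its expected number of neighbors in every block. This gives $\pi^n\to\pi$, $L^n\to L$, stability, and $d_j\asymp D_n$.

In case (b), put $D_n=\log n$ and $\lambda=(\alpha_1-\alpha_2)/(\alpha_1+(q-1)\alpha_2)$. Concentration of the edge counts shows that $\pi^n$ and $L^n$ are within $O(n^{-1/2})$ of $\mathbf 1/q$ and $\lambda(\mathrm{Id}-\mathbf 1\mathbf 1^\top/q)$. Let $N_1$ and $N_2$ count the neighbors of a vertex in its own block and in one other block. The exponential Markov inequality, with $e^s=\sqrt{\alpha_1/\alpha_2}$, gives

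$$
\Pr(N_1-N_2\le c\log n)\le n^{\,sc-(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2/q+o(1)} .
$$

This is $o(1/n)$ for small $c>0$. The maximum degree is $O(\log n)$. Hence $d_j\asymp D_n$, and at every $j\in V_a$ the value $(M\mathbf 1_{V_a})_j$ exceeds each other $(M\mathbf 1_{V_b})_j$ by a constant. These $q$ values sum to zero, so stability follows.

It remains to bound $\eta_n$. Write $|\cdot|$ for unweighted Euclidean and operator norms. Let $\bar A$ be the matrix of edge probabilities, with the same formula used on the diagonal. For independent edges with probabilities $O(D_n/n)$ and $D_n\ge\log n$, we have $|A-\bar A|=O(\sqrt{D_n})$ with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2). In particular, $\bar d=\bar A\mathbf 1$ satisfies $|d-\bar d|=O(\sqrt{nD_n})$.

On $V_b$ we have $\bar d_j=c_bw_j$ with $c_b\asymp D_n$. If $Qf=0$, then

$$
\sum_{j\in V_b}w_jf_j=c_b^{-1}\sum_{j\in V_b}(\bar d_j-d_j)f_j=O\big(\sqrt{n/D_n}\big)|f| .
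$$

So $|\bar Af|$, and hence $|Af|$, is $O(\sqrt{D_n})|f|$. For such $f$ we have $Mf=\operatorname{diag}(d)^{-1}Af$. All degrees are comparable, so

$$\eta_n\le2\|M(\mathrm{Id}-Q)\|=O(D_n^{-1/2}).$$

This gives assortativity in both cases and balance in case (b). ■

## 5. Simplex Clustering with Too Few Slots

One might expect $K=q$ to suffice, or at least some function of $q$. Consider

$$
\pi^\circ=\Big(\frac12,\frac14,\frac14\Big),\qquad
L^\circ=\frac1{16}\begin{pmatrix}4&-2&-2\\-4&5&-1\\-4&-1&5\end{pmatrix}.
$$

This limit and all nearby ones are realized by block models, with $\rho=\pi$ and $W_{ab}=1+L_{ab}/\pi_b$.

**Theorem 17** *For all $K\ge2$ and $h,\gamma,\delta>0$, there is a neighborhood of $(\pi^\circ,L^\circ)$ with the following property. On every assortative sequence with limit in it, with probability at least $1-\delta-o(1)$, SR-ascent eventually stays within $o(1)$ of an assignment that merges $V_2$ and $V_3$.*

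**Proof** The eigenvalues of $L^\circ$ are $1/2$, $3/8$ and $0$, and $v=(1,-1,-1)$. By symmetry, the block dynamics has $y_{i2}=y_{i3}$ at all times. The pair $(y_{i1},y_{i2})$ follows (1) with a $2\times2$ matrix whose diagonal entries are $1+h/4$ and whose off-diagonal entries are $-h/4$.

If the seeds satisfy $x_i>x_{i'}$, induction gives $y_{i1}\ge y_{i'1}$ and $y_{i2}\le y_{i'2}$. While $y_{i'1}$ stays positive, each step multiplies the positive difference $y_{i1}-y_{i'1}$ by at least $1+h/4$. So block 1 ends in the slot with the largest seed. Likewise, blocks 2 and 3 end in the slot with the smallest seed. The time required is bounded on compact sets of pairwise distinct seeds.

Choose a compact set of Gaussian samples with pairwise distinct entries and probability at least $1-\delta$. Choose one time $T$ that suffices for these samples at all scales $\Xi\in[1,2+h]$. The state at time $T$ depends continuously on $(\pi,L)$ near $(\pi^\circ,L^\circ)$, uniformly over these seeds. For nearby limits, the corresponding assignment matrix is therefore within $r_0/2$ of a merged assignment. Lemmas 13 and 14 complete the proof. ■

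By Theorem 15, almost all limits in this neighborhood are generic. Hence $K_0$ cannot be bounded in terms of $q$ and $\delta$ alone. At $(\pi^\circ,L^\circ)$ itself, the algorithm fails with probability tending to one for every fixed $K$. Some nondegeneracy assumption in Theorem 5 is therefore unavoidable.

## 6. Discussion

For almost every block model satisfying the standard condition for consistency of modularity, gradient ascent on the simplicial relaxation computes the global maximizer. It needs no annealing, warm start, rounding step or estimate of the number of communities. The surplus slots do not remove the poor local optima, which attract for every $K$. They ensure that a slot holding two communities has competitors that outgrow it before the assignments harden.

The result has several limitations. The number of blocks is fixed, and $K_0$ comes from a compactness argument that gives no explicit value. A countable set of step sizes is excluded, although a step size drawn from a continuous distribution avoids it almost surely. The start must be close to the center of the simplex. Finally, the proof uses the Euclidean projection in an essential way: under the clip-and-rescale rule of Mørup and Hansen, the linear part of a slot's history depends on the other slots. Whether Theorem 5 holds for that rule remains open.

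## References

E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1):471–487, 2016.

E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015a.

E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. In *NIPS*, 2015b.

A. S. Bandeira, N. Boumal, and V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. In *COLT*, 2016.

S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman, and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.

P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 106(50):21068–21073, 2009.

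U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski, and D. Wagner. On modularity clustering. *IEEE Transactions on Knowledge and Data Engineering*, 20(2):172–188, 2008.

Y. Chen, X. Li, and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. *Annals of Statistics*, 46(4):1573–1602, 2018.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *NeurIPS*, 2018.

V. Cohen-Addad, A. Kosowski, F. Mallmann-Trenn, and D. Saulpic. On the power of Louvain in the stochastic block model. In *NeurIPS*, 2020.

S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *Journal of Machine Learning Research*, 8:203–226, 2007.

M. W. Hirsch. Systems of differential equations which are competitive or cooperative. I: Limit sets. *SIAM Journal on Mathematical Analysis*, 13(2):167–179, 1982.

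B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Physical Review E*, 83:016107, 2011.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. In *ICLR*, 2021.

M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics, n.d.

M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Physical Review E*, 69:026113, 2004.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. In *NeurIPS*, 2021.

J. von Neumann and E. Wigner. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Physikalische Zeitschrift*, 30:467–470, 1929.

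P. Wang, H. Liu, Z. Zhou, and A. M.-C. So. Optimal non-convex exact recovery in stochastic block model via projected power method. In *ICML*, 2021.

B. Yan, P. Sarkar, and X. Cheng. Provable estimation of the number of blocks in block models. In *AISTATS*, 2018.

Y. Zhao, E. Levina, and J. Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. *Annals of Statistics*, 40(4):2266–2292, 2012.
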